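# A Short Analysis of Greedy Matching with Uniform Random Weights

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A natural way to look for a light perfect matching in a complete graph is to keep taking the lightest edge whose ends are both unmatched. How heavy is the result on average? Let $C_{2n}$ be its weight when there are $2n$ vertices and the edge weights are independent and uniform on $[0,1]$. The main probabilistic result of Avis [2, Theorem 3.2] is that, for $n\ge 1$,

$$\tfrac14\ln n-\tfrac14\;\le\;E(C_{2n+2})\;\le\;\tfrac12\ln(n+1)+1. \tag{1}$$

His proof conditions on the value of the lightest weight and obtains an integral recursion for a sequence of functions. It shows that these functions are affine, and then estimates the recurrence for their coefficients in two separate lemmas.

The closest later work we know is that of Ahlberg, Deijfen and Sfragara [1, Section 1.4], who treat exponential weights. They use lack of memory to write the total weight as a sum of independent exponential variables with means $1,\frac13,\dots,\frac1{2n-1}$. The substitution $x\mapsto 1-e^{-x}$ makes the weights uniform, preserves the greedy matching and lowers every weight, so their formula yields the upper bound in (1). A lower bound by this route requires a further estimate of the weight lost in the substitution. Both [1] and [2] work with the conditional distribution of the weights that survive each step.

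In this paper we prove (1) without computing that distribution. We add one isolated edge to the graph and count the edges selected after it. This count has the same mean as $C_{2n}$, and it depends only on the order of the weights. One symmetry argument and one telescoping sum then give both bounds, with no densities, integral recursion or change of distribution. They also raise the coefficient $\frac14$ in the lower bound to the correct value $\frac12$.

The ingredients have precedents. Turning a uniform variable into a probability by comparing it with another goes back to Bayes [4]. Expressing a total weight through the number of edges still needed at each threshold is standard for random spanning trees [3], and the sum in [1] is grouped in the same way. Wästlund [5] adds an auxiliary vertex to compute the expected cost of an optimal assignment. We have not seen the added-edge argument applied to (1).

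Section 2 describes the heuristic and the added edge. Section 3 contains the proof, and Section 4 records some consequences.

## 2. The Heuristic

Give the edges of $K_{2n}$ independent weights, uniform on $[0,1]$. Ties have probability zero and will be ignored. We keep the name used in [2] for the following procedure.

**Greedy II.** While an edge remains, select the lightest one and remove its two ends from the graph.

The edges are selected in increasing order of weight. On $K_{2n}$ they form a perfect matching, whose weight is $C_{2n}$.

Now add two new vertices, joined only to each other by an edge called the *marker*. Give the marker an independent weight $U$, also uniform on $[0,1]$. The marker meets no other edge, so on the enlarged graph Greedy II selects the same $n$ edges as before, together with the marker. Define

$$N=\text{the number of edges selected after the marker}.$$

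We write $H_n=1+\frac12+\dots+\frac1n$, with $H_0=0$, and recall that $\ln n\le H_n\le 1+\ln n$ for $n\ge1$. Finally, let

$$m_k=\binom{2k}{2}+1=2k^2-k+1$$

be the number of edges in $K_{2k}$ together with the marker. For $k\ge1$,

$$2k(k-1)\;<\;m_k\;\le\;2k^2. \tag{2}$$

## 3. Analysis of the Average Performance

**Theorem 3.1.** *If the edge weights are independent and uniform on $[0,1]$, then for every $n\ge1$,*

$$\tfrac12(H_n-1)\;\le\;E(C_{2n})\;\le\;\tfrac12(H_n+1).$$

This contains (1). Indeed,

$$\tfrac12(H_{n+1}-1)\ge\tfrac14(H_{n+1}-1)\ge\tfrac14\ln n-\tfrac14
\qquad\text{and}\qquad
\tfrac12(H_{n+1}+1)\le\tfrac12\ln(n+1)+1.$$

The proof rests on two observations about $N$.

**Lemma 3.1.** $E(C_{2n})=E(N)$.

*Proof.* Fix the weights in $K_{2n}$. A matching edge of weight $w$ is selected after the marker exactly when $U<w$, which has probability $w$. Sum over the matching edges and take expectations. □

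**Lemma 3.2.** *For $1\le k\le n$, we have $P\{N=k\}=P\{N\le k\}/m_k$.*

*Proof.* The event $N\le k$ says that the marker is not among the first $n-k$ selections. Condition on any such sequence of $n-k$ selections. The edges left are those of a $K_{2k}$ and the marker, $m_k$ in all. Each is heavier than every edge selected so far, so permuting their weights does not change those selections. Nor does such a permutation change the joint distribution of the weights. Hence each of the $m_k$ edges is equally likely to be selected next, and $N=k$ exactly when the marker is. □

*Proof of the theorem.* Lemma 3.2 and (2) give $P\{N=1\}\le\frac12$ and

$$P\{N=k\}\le\frac1{2k(k-1)}\qquad(2\le k\le n). \tag{3}$$

Consequently, for $1\le k\le n$,

$$P\{N>k\}\;\le\;\sum_{j=k+1}^{\infty}\frac1{2j(j-1)}\;=\;\frac1{2k}\;\le\;\frac1{k+1}.$$

Thus $P\{N\le k\}\ge k/(k+1)$, and Lemma 3.2 and (2) now give

$$P\{N=k\}\ge\frac{k}{k+1}\cdot\frac1{2k^2}=\frac1{2k(k+1)}\qquad(1\le k\le n). \tag{4}$$

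Multiplying these bounds by $k$ and summing, we obtain

$$\tfrac12(H_{n+1}-1)=\sum_{k=1}^n\frac1{2(k+1)}\;\le\;E(N)\;\le\;\frac12+\sum_{k=2}^n\frac1{2(k-1)}=\tfrac12(H_{n-1}+1).$$

Since $H_{n-1}\le H_n\le H_{n+1}$, the theorem follows from Lemma 3.1. □

## 4. Conclusions and Extensions

The weights in this section are again independent and uniform on $[0,1]$.

Avis also considers a cheaper heuristic, Greedy I, which matches a randomly chosen vertex along its lightest remaining edge. Its expected weight is exactly $\frac12H_n$ [2, Corollary 3.1]. By Theorem 3.1, the expected weights of the two heuristics differ by at most $\frac12$ for every $n$.

The marker also gives the mean exactly. Lemma 3.2 implies $P\{N\le k-1\}=(1-1/m_k)\,P\{N\le k\}$, and $P\{N\le n\}=1$. Therefore

$$E(C_{2n})=\sum_{k=1}^n\frac{k}{m_k}\prod_{j=k+1}^n\Bigl(1-\frac1{m_j}\Bigr),$$

which is the explicit solution of the recurrence in [2]. For fixed $k$, the $k$th term decreases to a limit as $n$ grows. By (3) and (4), for $k\ge2$ this term differs from $\frac1{2k}$ by at most $\frac1{2k(k-1)}$. Dominated convergence then shows that $E(C_{2n})-\frac12H_n$ tends to a finite limit.

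Finally, replacing each weight $w$ by $1-w$ shows that the maximizing version of Greedy II has expected weight $n-E(C_{2n})$. This lies within $\frac12$ of $n-\frac12H_n$.

## References

[1] Ahlberg, D., Deijfen, M. and Sfragara, M., "Mean Field Stable Matchings," arXiv:2406.04911, 2024.

[2] Avis, D., "Two Greedy Heuristics for the Weighted Matching Problem," *Proc. 9th Southeastern Conf. on Combinatorics, Graph Theory, and Computing*, 65–76, 1978.

[3] Avram, F. and Bertsimas, D., "The Minimum Spanning Tree Constant in Geometrical Probability and under the Independent Model: A Unified Approach," *Ann. Appl. Probab.*, 2, 113–130, 1992.

[4] Bayes, T., "An Essay towards Solving a Problem in the Doctrine of Chances," *Phil. Trans. Roy. Soc. London*, 53, 370–418, 1763.

[5] Wästlund, J., "An Easy Proof of the ζ(2) Limit in the Random Assignment Problem," *Electron. Commun. Probab.*, 14, 261–269, 2009.
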